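\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sI}{\mathcal{I}}
\allowdisplaybreaks

\title{A Short Proof of Strong Model Selection Consistency\\
in Ultra-high Dimensional Settings, with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Dutta and Roy stated that a Gaussian linear model with point mass spike
and diffusing slab priors has strong model selection consistency whenever the
mean contributed by the unimportant variables has squared norm $O(\log p)$.
We give a short proof, based on one fractional moment, that handles known and
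unknown error variance together. It needs no chi-square tail inequality and no
estimate of the gap between ridge and least squares residuals. It also shows
that the statement needs one correction: the constant in $O(\log p)$ cannot be
arbitrary. If the squared norm is at most $K\sigma^2\log p$, and $\delta$ is
the exponent governing the slab variance, then consistency holds for all
admissible designs if and only if $K<2+2\delta$. Thus we prove the theorem for
every constant for which it is true, and give a counterexample for every other
constant.
\end{abstract}

\section{Introduction}

When a regression has many more candidate variables than observations, a
Bayesian analysis must spread its posterior over an enormous collection of
models. The spike and slab priors of \citet{mb} are a standard way of doing
so, and a basic question is whether the posterior probability of the true
model tends to one. This property is called strong model selection
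consistency. Comparing the true model with a single competitor is easy. The
difficulty is to control the sum of all $2^p-1$ posterior ratios.

Several methods are available for this sum. \citet{nh} allowed $\log p=o(n)$.
They divided the models into four classes and proved deviation bounds for each
class. \citet{ywj} studied $g$-priors and allowed the unimportant variables a
mean of squared norm $\widetilde L\sigma^2\log p$, provided that the prior
penalty is large relative to $\widetilde L$. \citet{js} treated general spike
and slab priors on full rank models, for an exactly sparse truth, by
constructing tests, proving posterior contraction and then removing the
over-fitted models. \citet{ross} bounded the expected posterior probability of
each model by integrating chi-square and $F$ tails, and summed these
expectations. \citet{ldr}, henceforth LDR, adapted the method of \citet{nh} to
the model behind their SVEN algorithm. Their Theorems 1 and 2 permit exactly
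collinear columns and an unimportant mean of squared norm $O(\log p)$. Their
proof combines a tail bound for the ridge residual sum of squares, separate
deviation bounds for the four classes, and a second pass through the classes
for unknown variance.

In this work we replace these deviation bounds by one expectation. If the true
mean is adjoined to a model as an extra column, the residual of the enlarged
model depends on the noise alone. The resulting likelihood ratio has an
explicit moment of every order below one: a chi-square moment for known
variance and a beta moment for unknown variance. Subadditivity of fractional
powers then sums over the models. This use of subadditivity is familiar from
Bayesian nonparametrics \citep{walker}, and the approach of \citet{ross} is
the closest to ours in summing expectations. We keep two elementary
ingredients of \citet{nh} and LDR, namely the determinant bound and the
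treatment of models of very large rank, and we prove both.

We do not prove the theorems of LDR with an unrestricted constant in
$O(\log p)$, because in that form they are false. Under their conditions,
unchanged, we bound the posterior odds against the true model. The bound gives
consistency for all constants below an explicit threshold, and an example
shows that consistency fails at and above it.

Section~\ref{sec:main} describes the model and states the results, and
Section~\ref{sec:conclusion} has some concluding comments. The proofs follow
in a supplement whose sections carry the prefix `S'. The consistency proof
occupies Sections~\ref{sec:prelim} and~\ref{sec:proof}, and uses no result
from the papers cited above.

\section{Bayesian variable selection}\label{sec:main}

\subsection{Model description}

Let $y\in\mathbb{R}^n$ be the response, and let $X$ be an $n\times p$ matrix
whose columns satisfy $1_n^\top X_j=0$ and $\|X_j\|^2=n$. A model is a set
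$\gamma\subseteq\{1,\ldots,p\}$, with submatrix $X_\gamma$. The hierarchy of
LDR is
\begin{align*}
 y\mid\beta_0,\beta_\gamma,\sigma^2,\gamma
   &\sim\sN(\beta_01_n+X_\gamma\beta_\gamma,\ \sigma^2I), &
 \beta_\gamma\mid\beta_0,\sigma^2,\gamma&\sim\sN(0,\ \sigma^2I/\lambda),\\
 f(\beta_0,\sigma^2)&\propto1/\sigma^2, &
 f(\gamma)&=w^{|\gamma|}(1-w)^{p-|\gamma|}.
\end{align*}
Put $\tilde y=y-\bar y1_n$, $\omega=w/(1-w)$ and
\begin{equation}\label{eq:QR}
 Q_\gamma=\det(I+X_\gamma^\top X_\gamma/\lambda)^{-1/2},\qquad
 R_\gamma=\min_v\{\|\tilde y-X_\gamma v\|^2+\lambda\|v\|^2\}.
\end{equation}
Integrating out the coefficients, and then $\sigma^2$, gives
\begin{equation}\label{eq:post}
 f(\gamma\mid y,\sigma^2)\propto\omega^{|\gamma|}Q_\gamma
   e^{-R_\gamma/(2\sigma^2)},\qquad
 f(\gamma\mid y)\propto\omega^{|\gamma|}Q_\gamma R_\gamma^{-(n-1)/2}.
\end{equation}

\subsection{Model selection consistency}

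As in LDR, both $n$ and $p$ tend to infinity. We write $a_n\preceq b_n$ for
$a_n=O(b_n)$, $a_n\prec b_n$ for $a_n=o(b_n)$, and $a_n\sim b_n$ if $a_n/b_n$
has a finite positive limit. The symbols $\vee$ and $\wedge$ denote maximum
and minimum. Let $r_\gamma$ be the rank of $X_\gamma$ and $P_\gamma$ the
projection onto its column space. For a true model $t$, a constant $\nu>0$ and
a positive integer $J$, set
\[
 u_n=p\wedge\frac{n}{(2+\nu)\log p},\qquad
 \eta=\min_{1\le|\gamma|\le u_n}\alpha^*_{\min}(X_\gamma^\top X_\gamma/n),
\]
\[
 \Delta_n=\inf_{|\gamma|<J|t|,\ \gamma\not\supseteq t}
   \|(I-P_\gamma)X_t\beta_t\|^2,
\]
where $\alpha^*_{\min}$ is the smallest nonzero eigenvalue. The conditions of
LDR are as follows.

\begin{itemize}
\item[\textbf{C1.}] $\log p=o(n)$.
\item[\textbf{C2.}] $w\sim p^{-1}$, and $n/\lambda\sim n\vee p^{2+3\delta}$
  for some $\delta>0$.
\item[\textbf{C3.}] The data are
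  $y=\beta_01_n+X_t\beta_t+X_{t^c}\beta_{t^c}+\epsilon$, with
  $\epsilon\sim\sN(0,\sigma^2I)$, a fixed true model, and
  $\|X_{t^c}\beta_{t^c}\|\preceq\sqrt{\log p}$.
\item[\textbf{C4.}] For some $J>1+8/\delta$, $\nu<\delta$ and
  $\kappa<(J-1)\delta/2$,
  \[
   \Delta_n\succ\log(\sqrt n\vee p),\qquad
   \eta\succeq\frac{n\vee p^{2+2\delta}}{n/\lambda}\vee p^{-\kappa}.
  \]
\item[\textbf{C5.}] The eigenvalues of $X_t^\top X_t/n$ are bounded away from
  zero and infinity.
\end{itemize}

In C3, ``fixed'' means that $t$ and $\sigma^2$ do not vary with $n$ and that
$\beta_t$ is bounded; LDR use this in the proof of their Lemma 2. The results
compare the size of the unimportant mean with the penalty imposed by the slab.
These are measured by
\[
 B=\frac{\|X_{t^c}\beta_{t^c}\|^2}{\sigma^2},\qquad
 K=\limsup_{n\to\infty}\frac{B}{\log p},\qquad
 G=\frac{n\eta}{\lambda},\qquad
 H=G\wedge\frac{G^{J-1}}{p^2}.
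\]
The last requirement of C3 says that $K$ is finite.

\begin{theorem}\label{thm:known}
Suppose that C1--C5 hold and $\sigma^2$ is known. Then
$H\succeq p^{2+2\delta}\vee(n/p^2)$ and, for every $\xi>0$,
\begin{equation}\label{eq:rate}
 \frac{1-f(t\mid y,\sigma^2)}{f(t\mid y,\sigma^2)}
 =O_P\bigl(p^{\xi}e^{B/2}H^{-1/2}\bigr).
\end{equation}
Consequently $f(t\mid y,\sigma^2)\to1$ in probability if $K<2+2\delta$. If
$\log p=o(\log n)$, this convergence holds for every finite $K$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

In particular, consistency holds for every $\delta$ when
$\|X_{t^c}\beta_{t^c}\|^2\le2\sigma^2\log p$. The rate reported by LDR
contains the term $\rho_n=p^{-\delta/2}\wedge(p^{1+\delta/2}/\sqrt n)$. Since
$H^{-1/2}\preceq p^{-\delta/2}\rho_n$, the odds in \eqref{eq:rate} are
$o_P(\rho_n)$ whenever $K<\delta$.

For unknown variance, LDR truncate the prior on $\gamma$. Here, as in their
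Section S5, $\nu$ is the constant of C4.

\begin{itemize}
\item[\textbf{C6.}] For some $\nu'>\nu\vee(2/\delta)$, the prior on $\gamma$
  is restricted to the models with $r_\gamma\le r_t+n/\{(2+\nu')\log p\}$.
\end{itemize}

\begin{theorem}\label{thm:unknown}
Under C1--C6, all conclusions of Theorem~\ref{thm:known} hold with
$f(t\mid y)$ in place of $f(t\mid y,\sigma^2)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}. The requirement $\nu'>2/\delta$ is not used.
\end{proof}

\subsection{Sharpness of the constant}

Theorems 1 and 2 of LDR assert consistency for every finite $K$. The next
result shows that the restriction $K<2+2\delta$ cannot be weakened.

\begin{theorem}\label{thm:sharp}
For every $\delta>0$ and $K\ge2+2\delta$ there is a sequence of problems
satisfying C1--C5, with $B=K\log p$, in which neither $f(t\mid y,\sigma^2)$
nor $f(t\mid y)$ tends to one in probability, whether or not C6 is imposed. If
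$K>2+2\delta$, both tend to zero in probability.
\end{theorem}
\begin{proof}
See Section~\ref{sec:example}.
\end{proof}

\begin{remark}
The constant enters the argument of LDR in their Section S4.2. There
$\|X_{t^c}\beta_{t^c}\|^2$ is treated as small compared with
$\sigma^2(2+3x)(r_\gamma-r_t)\log p$, where $x<\delta/8$ and $r_\gamma-r_t$
may equal one. That step needs at least $K\le2+3\delta/8$, which is inside the
range of Theorems~\ref{thm:known} and~\ref{thm:unknown}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The proof separates the roles of the two priors. The inclusion probability
$w\sim1/p$ offsets the combined fit of all spurious variables to the noise, up
to an arbitrarily small power of $p$ per variable. The whole slab penalty then
remains available to offset the mean of the unimportant variables, which
explains the threshold $2+2\delta$. The moment calculation relies on Gaussian
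errors. An extension to other error distributions would chiefly require a
substitute for Lemma~\ref{lm:moment}.

\begin{thebibliography}{9}
\bibitem[Jiang and Sun(2019)]{js}
Jiang, B. and Sun, Q. (2019). Bayesian high-dimensional linear regression with
generic spike-and-slab priors. arXiv:1912.08993.

\bibitem[Li et~al.(2020)]{ldr}
Li, D., Dutta, S. and Roy, V. (2020). Model based screening embedded Bayesian
variable selection for ultra-high dimensional settings. arXiv:2006.07561.

\bibitem[Mitchell and Beauchamp(1988)]{mb}
Mitchell, T. J. and Beauchamp, J. J. (1988). Bayesian variable selection in
linear regression. \emph{Journal of the American Statistical Association}, 83,
1023--1032.

\bibitem[Narisetty and He(2014)]{nh}
Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking
and diffusing priors. \emph{The Annals of Statistics}, 42, 789--817.

\bibitem[Rossell(2022)]{ross}
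Rossell, D. (2022). Concentration of posterior model probabilities and
normalized $L_0$ criteria. \emph{Bayesian Analysis}, 17, 565--591.
arXiv:1806.04071.

\bibitem[Walker(2004)]{walker}
Walker, S. (2004). New approaches to Bayesian consistency. \emph{The Annals of
Statistics}, 32, 2028--2043.

\bibitem[Yang et~al.(2016)]{ywj}
Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational
complexity of high-dimensional Bayesian variable selection. \emph{The Annals
of Statistics}, 44, 2497--2532.
\end{thebibliography}

\clearpage
\begin{center}\textbf{\large Supplement: Proofs}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminary results}\label{sec:prelim}

Rescale so that $\sigma=1$, and write $k=|t|$, $m=n-1$ and $g=n/\lambda$.
Throughout, $n$ is large and implied constants do not depend on the model.
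Conditions C2 and C4 give $p^{-\delta}\preceq\eta\le1$. Together with C1 they
give
\begin{equation}\label{eq:scales}
 G\succeq n\vee p^{2+2\delta},\qquad
 p^2(1+g)\preceq p^{2+\delta}G\preceq G^2,\qquad
 \log G=o(n\wedge\Delta_n).
\end{equation}
If $J\ge3$, then $H=G$. If $J=2$, then C4 forces $\delta>8$ and
$\kappa<\delta/2$, so $H=G/p^2\succeq p^{5\delta/2}\ge p^{2+2\delta}$. In both
cases $H\succeq p^{2+2\delta}\vee(n/p^2)$, as claimed in
Theorem~\ref{thm:known}.

We work in the $m$-dimensional space $1_n^\perp$. There $\tilde y=\theta+e$,
where $e$ is standard normal, $\theta=X_t\beta_t+b$ and
$b=X_{t^c}\beta_{t^c}$. Let $S=\|e\|^2=m+O_P(\sqrt m)$, and define the
decreasing function
\[
 \ell(x)=\exp\{(S-x)/2\}\ \ \text{(known variance)},\qquad
 \ell(x)=(S/x)^{m/2}\ \ \text{(unknown variance)}.
\]
For either choice,
\begin{equation}\label{eq:local}
 \log\ell(S+x_n)=-\{\tfrac12+o_P(1)\}x_n\qquad\text{whenever }x_n=o(n).
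\end{equation}
By \eqref{eq:post}, the posterior ratio of $\gamma$ to $t$ is
$\pi_\gamma\ell(R_\gamma)/\ell(R_t)$, where
$\pi_\gamma=\omega^{|\gamma|-k}Q_\gamma/Q_t$. Let $\sI$ be the set of models
of size at most $u_n$ whose columns are linearly independent.

\begin{lemma}\label{lm:det}
Adding a variable to $\gamma$ multiplies $Q_\gamma^{-2}$ by a factor in
$[1,1+g]$. The factor equals $1+g$ if $\gamma$ is empty, and is at least $G$
if the enlarged model belongs to $\sI$.
\end{lemma}
\begin{proof}
By the Schur complement formula, the factor for adding $j$ is
\begin{equation}\label{eq:schur}
 1+\lambda^{-1}\min_v\{\|X_j-X_\gamma v\|^2+\lambda\|v\|^2\}.
\end{equation}
Taking $v=0$ gives $1+g$. If the enlarged model is in $\sI$, then
$\|X_j-X_\gamma v\|^2\ge n\eta$ for all $v$.
\end{proof}

In particular $Q_\gamma\le1$ and
$\omega^{-k}/Q_t\preceq\{p^2(1+g)\}^{k/2}\preceq G^k$. Since
$\sum_\gamma\omega^{|\gamma|}=(1+\omega)^p=O(1)$, every set $M$ of models
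satisfies
\begin{equation}\label{eq:crude}
 \sum_{\gamma\in M}\pi_\gamma\preceq G^k\max_{\gamma\in M}Q_\gamma\le G^k.
\end{equation}

For each $s\in\sI$, fix a nonrandom subspace of $1_n^\perp$ that contains
$\theta$ and the columns of $X_s$ and has dimension $2(|s|+1)$. This is
possible because $u_n=o(n)$; the dimension is taken even only to simplify a
beta moment. Let $\Pi_s$ be the projection onto this subspace, and put
$W_s=\|\Pi_se\|^2$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
 R_s^*:=\|(I-P_s)\tilde y\|^2
 =S-W_s+\|(I-P_s)(\theta+\Pi_se)\|^2\ \ge\ S-W_s.
\end{equation}

\begin{lemma}\label{lm:moment}
For either choice of $\ell$ and every $\xi>0$,
\[
 T:=\sum_{s\in\sI}(\omega p^{-\xi})^{|s\setminus t|}\,\ell(S-W_s)=O_P(1).
\]
\end{lemma}
\begin{proof}
Let $a=1/(1+\xi)$ and $q=|s|+1$. The variable $W_s$ is $\chi^2_{2q}$, and
$1-W_s/S$ is $\mathrm{Beta}(m/2-q,q)$. For the two choices of $\ell$, the
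moment $\E\{\ell(S-W_s)^a\}$ therefore equals
\[
 (1-a)^{-q}\qquad\text{and}\qquad\prod_{i=1}^q\frac{m-2i}{(1-a)m-2i},
\]
respectively. As $q\le u_n+1=o(m)$, both are at most $C^q$ with $C=2/(1-a)$.
Also $(\omega p^{-\xi})^a\le c/p$ for a constant $c$. Since
$(\sum x_i)^a\le\sum x_i^a$ for nonnegative $x_i$,
\[
 \E(T^a)\le\sum_{s\subseteq\{1,\ldots,p\}}(c/p)^{|s\setminus t|}C^{|s|+1}
 =C(1+C)^k(1+cC/p)^{p-k}=O(1).
\]
Markov's inequality finishes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:known} and \ref{thm:unknown}}
\label{sec:proof}

Fix $0<\xi<1$. Taking $v=\beta_t$ in \eqref{eq:QR} and using $\lambda=O(1)$,
we get
\[
 R_t\le\|b+e\|^2+\lambda\|\beta_t\|^2=S+B+O_P(\sqrt{\log p}).
\]
Hence $R_t\le S+B+\xi\log p$ with probability tending to one. As
$B=O(\log p)$, \eqref{eq:local} gives $1/\ell(R_t)=O_P(p^\xi e^{B/2})$. Since
$\xi$ is arbitrary, \eqref{eq:rate} will follow in both theorems from
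\begin{equation}\label{eq:goal}
 \sum_{\gamma\ne t}\pi_\gamma\ell(R_\gamma)
 =O_P\bigl(p^{\xi(Jk+1)}H^{-1/2}\bigr),
\end{equation}
where the sum is over the support of the prior. Terms of order $O_P(1/G)$ are
harmless, because $H\le G$.

\subsection{Unrealistically large models}

Consider the models with $r_\gamma>u_n$. Under C6 they are eventually outside
the support, since $\nu'>\nu$ and $n/\log p\to\infty$. So let the variance be
known, and note that $\ell(R_\gamma)\le\exp(S/2)$. If such a model exists,
then $u_n<p$ and so $u_n\log p=n/(2+\nu)$. The model contains
$\lfloor u_n\rfloor$ independent columns, so $Q_\gamma\le G^{-(u_n-1)/2}$ by
Lemma~\ref{lm:det}. Using \eqref{eq:crude} and $G\ge p^{2+\delta}$, these
models contribute at most a constant times
\[
 G^{k+1/2}p^{-(2+\delta)u_n/2}\exp(S/2)
 =\exp\Bigl\{-\frac{(\delta-\nu)n}{2(2+\nu)}+o_P(n)\Bigr\}=O_P(1/G).
\]

\subsection{Models with dependent columns}

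Let $\gamma\ne t$ and $r_\gamma\le u_n$. By C5 we can extend $\gamma\cap t$ to
a set $s\subseteq\gamma$ that indexes a basis of the column space of
$X_\gamma$. Then $s\in\sI$, $Q_\gamma\le Q_s$ and $R_\gamma\ge R_s^*$.

Moreover $s\ne t$. Otherwise some $X_j$ with $j\notin t$ would be a nonzero
vector in the span of $X_t$. Exchanging $j$ for a suitable member of $t$ would
give another model of size $k<Jk$ with the same span, so that $\Delta_n=0$,
contrary to C4.

Since $\sum_{\gamma\supseteq s}\omega^{|\gamma|-|s|}\le(1+\omega)^p=O(1)$,
what remains of the sum in \eqref{eq:goal} is at most a constant times
\[
 \sum_{s\in\sI,\ s\ne t}\pi_s\ell(R_s^*).
\]
We split this last sum into two parts.

\subsection{Over-fitted and large models}

Let $s\in\sI$ and $d=|s\setminus t|$. If $s\supsetneq t$, Lemma~\ref{lm:det}
gives
\[
 \pi_s\le\omega^dG^{-d/2}\le\omega^dH^{-1/2}G^{-(d-1)/2}.
\]
Suppose instead that $s\not\supseteq t$, so that $k\ge1$, and that
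$|s|\ge Jk$. The same lemma gives $Q_s^{-2}\ge(1+g)G^{|s|-1}$ and
$Q_t^{-2}\le(1+g)^k$. Using \eqref{eq:scales} and then $(J-2)k+1\ge J-1$, we
obtain
\begin{align*}
 \pi_s&\preceq\omega^d\,p\,\{p^2(1+g)\}^{(k-1)/2}G^{-(|s|-1)/2}\\
 &\preceq\omega^d\,p\,G^{-(|s|-2k+1)/2}
 \ \le\ \omega^dH^{-1/2}G^{-(|s|-Jk)/2}.
\end{align*}
In both cases the last factor is $G^{-x/2}$ with $x\ge0\vee(d-Jk-1)$. As
$G^{1/2}\ge p^\xi$,
\[
 \pi_s\preceq p^{\xi(Jk+1)}H^{-1/2}(\omega p^{-\xi})^d.
\]
By \eqref{eq:pyth}, $\ell(R_s^*)\le\ell(S-W_s)$. These models therefore
contribute at most a constant times $p^{\xi(Jk+1)}H^{-1/2}\,T$, and $T=O_P(1)$
by Lemma~\ref{lm:moment}.

\subsection{Under-fitted models}

The remaining $s\in\sI$ have $s\not\supseteq t$ and $|s|<Jk$. Each satisfies
$\exp(W_s/2)\le(p^\xi/\omega)^{Jk}\,T$, where $T$ is formed with the first
choice of $\ell$. Hence $\max_sW_s=O_P(\log p)=o_P(\Delta_n)$. Also
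$B=o(\Delta_n)$. By \eqref{eq:pyth} and \eqref{eq:scales}, with probability
tending to one all these models satisfy
\[
 R_s^*-S\ \ge\ \bigl(\sqrt{\Delta_n}-\sqrt B-\sqrt{W_s}\bigr)^2-W_s
 \ \ge\ \Delta_n/2\ \ge\ 4(k+1)\log G.
\]
So $\max_s\ell(R_s^*)=O_P(G^{-k-1})$ by \eqref{eq:local}, and these models
contribute $O_P(1/G)$ by \eqref{eq:crude}.

This proves \eqref{eq:goal}, and hence \eqref{eq:rate}, for both posteriors.
If $K<2+2\delta$, the bound in \eqref{eq:rate} tends to zero for small $\xi$
because $H\succeq p^{2+2\delta}$. If $\log p=o(\log n)$, it tends to zero
because $H\succeq n/p^2$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:example}

Fix an integer $J>3+8/\delta$, and put
\[
 p=\lceil n^{1/(1+\delta)}\rceil,\qquad\tau=p^{-\delta},\qquad
 \lambda=n/p^{2+3\delta},\qquad w=1/p,\qquad\sigma=1.
\]
Choose orthonormal $v_0,\ldots,v_J$ in $1_n^\perp$ and let
$v=(v_1+\cdots+v_J)/\sqrt J$. The columns of the design are
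\[
 X_{i+1}=\sqrt n\,v_i\quad(0\le i\le J),\qquad
 X_j=\sqrt n\,(\sqrt{1-\tau}\,v_0+\sqrt\tau\,v)\quad(J+2\le j\le p).
\]
Take $t=\{1\}$, $\beta_1=1$,
$\beta_2=\cdots=\beta_{J+1}=\{K\log p/(nJ)\}^{1/2}$, and all other
coefficients zero. Then $b=\sqrt B\,v$ with $B=K\log p$, and C1--C3 and C5
hold.

We check C4. The design has $J+2$ distinct columns, and they are linearly
dependent. The Gram matrix of a proper subset of them, divided by $n$, is
either an identity matrix or has the form
$\left(\begin{smallmatrix}I&z\\z^\top&1\end{smallmatrix}\right)$ with
$\|z\|^2\le1-\tau/J$. Its smallest eigenvalue is thus at least $\tau/(2J)$. If
$s\subseteq\gamma$ indexes a basis of the column space of $X_\gamma$, then
$X_\gamma X_\gamma^\top\ge X_sX_s^\top$ and the two matrices have the same
range. Hence $\eta\ge\tau/(2J)$. The same eigenvalue bound, applied to $X_1$
together with the distinct columns of a model of size less than $J$, gives
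$\Delta_n\ge n\tau/(2J)\sim p$. So C4 holds with $\kappa=\delta$ and
$\nu=\delta/2$.

Now consider the $p-J-1$ models $\gamma=\{1,j\}$ with $j\ge J+2$. They have
equal posterior probabilities, and C6 does not exclude them. By
\eqref{eq:schur}, $Q_t^2/Q_\gamma^2\le2+g\tau=2+p^{2+2\delta}$. Also
$\theta=c_1X_1+c_2X_j$ with $c_2=\{B/(n\tau)\}^{1/2}\to0$ and $c_1\to1$. With
$Z=v^\top e\sim\sN(0,1)$, it follows from \eqref{eq:QR} that
\[
 R_\gamma\le S+O(\lambda),\qquad
 R_t\ge\|b+e\|^2-(v_0^\top e)^2=S+B+2Z\sqrt B-O_P(1).
\]
Since $S=m+O_P(\sqrt m)$, both choices of $\ell$ satisfy
$\log\ell(S+x)=-x/2+o_P(1)$ for $x=O_P(\log n)$. Finally $(p-J-1)\omega\to1$.
Under either posterior, the logarithm of the odds against $t$ is therefore at
least
\[
 (K/2-1-\delta)\log p+Z\sqrt{K\log p}-O_P(1).
\]
If $K>2+2\delta$, this tends to infinity in probability. If $K=2+2\delta$, it
is positive with probability tending to $1/2$. \qed

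\begin{remark}
Repeated columns serve only to reach the exact threshold. Take $p=n-1$,
$X^\top X=nI$, $t=\{1\}$, $\beta_1=1$, $\beta_2^2=K\log p/n$ and all other
coefficients zero, with $\lambda$, $w$ and $\sigma$ as above. The same
calculation shows that the single model $\{1,2\}$ has posterior ratio at least
$p^{(K-4-3\delta)/2+o_P(1)}$. Thus consistency fails for $K>4+3\delta$ even
with an orthogonal design.
\end{remark}

\end{document}
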